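# Tight Upload Bounds for Penalty-Gradient Tracking in Byzantine-Resilient Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much uplink traffic Byzantine workers can extract from honest workers. Projected penalty-gradient tracking (Dong, 2026) bounds the influence of each worker on the model, and its lazy variant LAG-FRPG needs $O(\sqrt{K\ln K})$ expected uploads per honest worker in $K$ slots. We show that bounded influence does not protect the traffic. Without attacks, LAG-FRPG uploads only $O(\ln^{3/2}K)$ times. However, on every smooth and strongly convex instance of dimension at least two, one Byzantine worker with a precomputed signal forces every honest worker to upload $\Omega(\sqrt{K\ln K})$ times. More precisely, for each $a\in[0,1]$, the worst attack that keeps the objective gap at $O(K^{-a})$ forces $\Theta(K^{1/2-a/4}\sqrt{\ln K})$ uploads. Polynomial traffic can thus be forced without changing the attack-free convergence rate. The underlying lower bound covers arbitrary triggers, sparsifiers, and payloads. Finally, a waiting time between uploads reduces their number to $O(\ln K)$ under any attack, with the same error floor and rate. No protocol with an $O(1/k)$ gap in every slot $k$ improves this order.

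## I. Introduction

Penalty-based federated learning (FL) ties the local models to the server model through a penalty with a bounded gradient, so that no worker can pull the server arbitrarily hard [2], [3]. Dong [1] preserved this property under compressed uploads by projecting the state that the server keeps for each worker. In the lazily aggregated fault-resilient proximal gradient (LAG-FRPG) algorithm of [1], a worker stays silent while its state is close to its penalty gradient. Its expected number of uploads in $K$ slots is $O(\sqrt{K\ln K})$.

Two questions remain open in [1]. First, the true exponent of the upload count is unknown, and the experiments there are too short to estimate it. Second, the tracking bound for contractive compressors is shown to be tight for an artificial signal, but not for trajectories of the algorithm.

Both answers depend on the adversary. An honest worker uploads when its penalty gradient moves, and that gradient follows the server model. A Byzantine worker that cannot push the model far can still keep it moving on a small circle. We determine the order of the resulting traffic and then show how to avoid it.

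### A. Related Works

*a) Lazy and infrequent communication:* Lazy aggregation [4] and event-triggered FL [5] were analyzed for honest workers, and compressed residual tracking goes back to EF21 [6]. Growing batches give an $O(1/K)$ error with $O(\ln K)$ rounds without adversaries [7]. Batched acceleration has also been combined with robust aggregation under an honest majority and bounded heterogeneity [8]. Logarithmic communication is therefore known for other algorithms. For lazy uploads with arbitrary heterogeneity and any number of Byzantine workers, the best bound we know is [1, Corollary 1].

*b) Attacks on triggers:* Disturbances can destroy the separation between events in event-triggered control [9]. Attackers can cause excessive or suppressed triggering in distributed filtering and consensus [10], [11]. We know of no earlier matching bounds on the traffic forced in learning. Enforcing a waiting time is the standard remedy in control [12], and we borrow it with a waiting time proportional to the slot index.

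*c) Data poisoning:* In penalized personalized FL, gradient attacks can be reduced to data poisoning as far as the limiting model is concerned [13]. Our results show that no such equivalence holds for the traffic of LAG-FRPG.

### B. Our Contributions

- We construct an attack by one worker and prove a tradeoff between tracking accuracy and honest traffic. It holds on every instance with $d\ge2$ and for every communication format. In particular, the tracking bound of [1] is attained on actual trajectories.
- We determine the upload count of LAG-FRPG as a function of the damage done to the objective. We also show that no choice of thresholds gives both the attack-free rate $O(1/K)$ and $o(\sqrt K)$ uploads under attack.
- We prove that a rate-limited trigger retains the guarantee of [1] with $O(\ln K)$ uploads on every sample path, and that this order is optimal.

**Organization.** Section II fixes the model, and Section III describes the attack and the modified trigger. Section IV states the results, and Section V concludes. All proofs are in the appendices.

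## II. Problem Description and Preliminaries

### A. Penalty-Based Federated Learning

We use the setting of [1]. Among $Q=N+B$ workers, those indexed by $n=1,\dots,N$ are honest. The objective is

$$F(w)=f_0(w_0)+\sum_{n=1}^N\{f_n(w_n)+\lambda p(w_0-w_n)\},\qquad w_n\in\mathbb R^d, \tag{1}$$

where $f_n(x)=\mathbb E_{\xi\sim\mathcal D_n}f(x;\xi)$ for $n\ge1$, and $p\ge 0$ is the Huber penalty with $p(0)=0$ and $\nabla p(x)=x/\max\{\mu,\|x\|\}$. Let $u^*$ minimize $F$, and let $D_k:=\mathbb EF(w_k)-F(u^*)$ be the objective gap in slot $k$.

**Assumption 1 (Smoothness and strong convexity).** Each $f_n$, $0\le n\le N$, is $L_n$-smooth and $\delta_n$-strongly convex, with $\delta_{\min}:=\min_n\delta_n>0$.

### B. Projected Tracking Framework

Put $t_k=k+2$, $\beta_k=2/t_k$, $\kappa_0=\delta_0/14$, and $\kappa_n=3\delta_n/14$ for $n\ge1$. The stepsizes are $\alpha_{0,k}=\kappa_0t_k^2+3L_0/2$ and $\alpha_{n,k}=\kappa_nt_k^2+L_n$. From a deterministic initialization, the server ($n=0$) and the honest workers run

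$$\begin{aligned}
u_{n,k}&=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k-1},\\
w_{n,k}&=u_{n,k}-h_{n,k}/\alpha_{n,k},\\
v_{n,k}&=v_{n,k-1}-\frac{\delta_n(v_{n,k-1}-u_{n,k})+h_{n,k}+s_{n,k}}{\delta_n+\alpha_{n,k}\beta_k}.
\end{aligned}\tag{2}$$

With $x_{n,k}:=w_{0,k}-w_{n,k}$ and the penalty gradient $g_{n,k}:=\lambda\nabla p(x_{n,k})$, the inputs are

$$h_{0,k}=\nabla f_0(u_{0,k}),\quad s_{0,k}=\sum_{n=1}^Q\hat g_{n,k},\quad h_{n,k}=\nabla f(u_{n,k};\xi_{n,k})-g_{n,k},\quad s_{n,k}=0\quad(n\ge1).$$

For $n\ge1$, the second line of (2) is the optimality condition of the proximal step in [1]. Worker $n$ uploads $c_{n,k}$, where silence means $c_{n,k}=0$, and its state becomes

$$\hat g_{n,k}=\Pi_\lambda(\hat g_{n,k-1}+c_{n,k}),\qquad\hat g_{n,0}=0. \tag{3}$$

Here $\Pi_\lambda$ projects onto the ball of radius $\lambda$.

**Assumption 2 (Noise).** Given the history $\mathcal F_k$ before sampling in slot $k$, the noise $\Delta_{n,k}:=\nabla f(u_{n,k};\xi_{n,k})-\nabla f_n(u_{n,k})$ has mean zero and second moment at most $\sigma_n^2$. We set $\Delta_{0,k}:=0$.

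A *communication format* is any rule, possibly randomized and history-dependent, that generates the honest uploads. The formats in [1] act on the residual $z_{n,k}:=g_{n,k}-\hat g_{n,k-1}$. LAG-FRPG uploads $z_{n,k}$ if $\|z_{n,k}\|^2>\tau_k$ and is silent otherwise, where

$$\tau_k=\frac{\tau_0\lambda^2}{t_k\ln t_k}. \tag{4}$$

A *contractive* format satisfies $\mathbb E\|c_{n,k}-z_{n,k}\|^2\le(1-\gamma)\|z_{n,k}\|^2$ conditionally on the residual and the past, for some $\gamma\in(0,1]$. Examples are top-row sparsification, uniform masks, and the shared mask of FRPG-CS [1].

### C. Threat Model and Performance Metrics

Byzantine workers may upload any vectors that the format permits. We write

$$B_k:=\sum_{n>N}\hat g_{n,k},\qquad E_k:=\sum_{n=1}^N(\hat g_{n,k}-g_{n,k}),\qquad\zeta_{n,k}:=\mathbb E\|\hat g_{n,k}-g_{n,k}\|^2.$$

Let $U_{n,K}$ count the slots $k\le K$ in which worker $n$ uploads. Let $W_{n,K}$ be the number of nonzero coordinates in those uploads divided by $d$, so that $W_{n,K}\le U_{n,K}$.

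We write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. An *instance constant*, denoted by $C$, depends only on $Q,\lambda,\mu,\{\delta_n,L_n,\sigma_n\}$ and the initial distances to $u^*$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on the format and the attack.

Some lower bounds use the following *test family*. Take $B=0$, $\lambda=\mu=\delta_n=L_n=1$, zero initialization, and a unit vector $q$. Let $f_0(x)=\|x\|^2/2$ and $f(x;\xi)=\|x-\xi q\|^2/2$, with independent samples $\xi_{n,k}\sim\mathcal N(\theta_n,\sigma^2)$ and $\theta\in[-1,1]^N$. The stationarity conditions give

$$u_0^*=\frac{\sum_n\theta_n}{N+2}\,q,\qquad u_n^*=\frac{u_0^*+\theta_nq}{2}. \tag{5}$$

## III. Orbit Attack and Rate-Limited Uploads

### A. Orbit Attack

We prescribe a motion for the server model and solve (2) for the input that produces it. Let $d\ge2$, and let $V\in\mathbb R^{d\times2}$ have the rows $\sqrt{2/d}\,(\cos(\pi j/d),\sin(\pi j/d))$, $j=1,\dots,d$. Then $V^\top V=I$, and the range of $V$ is a plane spread evenly over the coordinates. We identify $\mathbb R^2$ with $\mathbb C$.

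Fix $a\in[0,1]$ and $\varepsilon\in(0,1/20]$, and define

$$\bar r=\frac{\lambda}{5L_0},\qquad\eta(t)=\varepsilon t^{-a/4},\qquad\psi(t)=\bar r\,\eta(t)^2\exp\Big(\mathrm i\int_1^t\frac{ds}{s\,\eta(s)}\Big). \tag{6}$$

Write $\eta_k=\eta(t_k)$, $\psi_k=\psi(t_k)$, and $r_k=|\psi_k|$. The orbit has a radius of order $k^{-a/2}$, and a revolution takes about $2\pi t_k\eta_k$ slots. For $k\ge1$, set

$$\phi_{k-1}=\psi_{k-1}+\frac{\psi_k-\psi_{k-1}}{\beta_k},\qquad b_k=-(\delta_0+\alpha_{0,k}\beta_k)(\phi_k-\phi_{k-1})-\delta_0(\phi_{k-1}-\psi_k). \tag{7}$$

In the *orbit attack with exponent $a$*, one Byzantine worker steers its state so that

$$\|B_k-Vb_k\|_{L^2}=o(k^{-a/2}), \tag{8}$$

and any other Byzantine workers are silent. Lemma 4 shows that $|b_k|\le\lambda$. Hence, in LAG-FRPG, the attacker achieves (8) by obeying the trigger with $Vb_k$ in place of a penalty gradient. It needs no honest samples or messages.

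### B. Rate-Limited Uploads

Let $\ell$ be the slot of the previous upload of worker $n$, with $\ell=-\infty$ if there is none. The *rate-limited trigger* keeps (2) and (3) and uses

$$c_{n,k}=\begin{cases}z_{n,k},&\|z_{n,k}\|^2>\tau_k\ \text{ and }\ k-\ell\ge\rho t_k,\\0,&\text{otherwise,}\end{cases} \tag{9}$$

where

$$\rho=\frac1{30\max\{1,\varkappa\}},\qquad\varkappa=\frac\lambda\mu\sqrt{\frac{Q^2}{\delta_0^2}+\frac Q{\delta_0\delta_{\min}}}. \tag{10}$$

The rule does not use $B$. Unlike LAG-FRPG, it lets the tracking error stay large while the server model is being moved.

## IV. Communication Analysis

### A. Preliminary Results

We first analyze (2) with arbitrary inputs $h_{n,k}$ and $s_{n,k}$. Let $\Psi(w)=\sum_{n=0}^Nf_n(w_n)+P(w)$, where $P$ is convex and differentiable. In Lemma 1, $u^*$ minimizes $\Psi$. Define

$$\begin{aligned}
e_{n,k}&:=h_{n,k}+s_{n,k}-\nabla f_n(u_{n,k})-\nabla_nP(w_k),\\
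\mathcal V_k&:=\frac{t_k^2}4[\Psi(w_k)-\Psi(u^*)]+\sum_{n=0}^N\Big(\frac{\alpha_{n,k}}2+\frac{\delta_nt_k}4\Big)\|v_{n,k}-u_n^*\|^2,\\
\mathcal M_k&:=\sum_{n=0}^N\delta_n\Big[\frac{t_k}4\|v_{n,k}-u_{n,k}\|^2+\frac{t_k^4}{224}\|w_{n,k}-u_{n,k}\|^2\Big].
\end{aligned}$$

**Lemma 1 (One-step inequality).** *Let $\varsigma_{0,k}=\delta_0(5t_k-6)/28$, and let $\varsigma_{n,k}=\delta_n(t_k-4)/28$ for $n\ge1$. For $k\ge1$,*

$$\mathcal V_k+\mathcal M_k\le\mathcal V_{k-1}+\sum_{n=0}^N\Big[\frac{t_k}2\langle e_{n,k},u_n^*-v_{n,k-1}\rangle-\varsigma_{n,k}\|u_n^*-v_{n,k-1}\|^2+\frac{\|s_{n,k}\|^2+2\|e_{n,k}\|^2}{8\kappa_n}\Big]. \tag{11}$$

The proof follows the potential argument of [1], [3], [14], but keeps the term $\mathcal M_k$, which measures the movement of the models. For the actual algorithm with $\Psi=F$, we have $e_{0,k}=B_k+E_k$ and $e_{n,k}=\Delta_{n,k}$ for $n\ge1$.

**Lemma 2 (Distance and movement).** *Consider (2) with $\Psi=F$, $\|s_{n,k}\|\le2Q\lambda$, $\mathbb E\mathcal V_2\le C$, and $\mathcal F_k$-measurable $v_{k-1}$. Suppose $\|e_{n,k}-\Delta_{n,k}\|_{L^2}\le\epsilon_k$ for all $n$. For $K\ge3$,*

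$$\|w_K-u^*\|_{L^2}+\|v_K-u^*\|_{L^2}+K\|w_K-w_{K-1}\|_{L^2}\le C\Big(\frac1K+\frac1{K^2}\sum_{k=1}^Kk\epsilon_k^2\Big)^{1/2}. \tag{12}$$

**Lemma 3 (Drift versus damage).** *For any format and attack, $D_k=O(1)$. If $D_k=O(k^{-a})$ with $a\in[0,1]$, then $\|g_{n,k}-g_{n,k-1}\|_{L^2}=O(k^{-1-a/4})$.*

Lemma 3 is a discrete form of Landau's inequality, which bounds a velocity by the geometric mean of a displacement and an acceleration. The next lemma shows that the orbit attack produces the prescribed motion.

**Lemma 4 (Orbit following).** *We have $|b_k|\le\lambda$, and $|b_k-b_{k-1}|=O(1/k)$ when $a=0$. Suppose (8) holds and $\max_n\zeta_{n,k}=o(k^{-a})$. Let $\tilde w_k$ be $w_k$ with $V\psi_k$ subtracted from the server block. For all large $k$,*

$$\|\tilde w_k-u^*\|_{L^2}+k\|\tilde w_k-\tilde w_{k-1}\|_{L^2}\le C(k^{-1/2}+r_k). \tag{13}$$

### B. Main Results

Assumptions 1 and 2 are in force throughout. The first theorem applies to all formats.

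**Theorem 1.** *Let $d\ge2$ and $B\ge1$. There are instance constants $\varepsilon\in(0,1/20]$ and $M>0$ such that the following holds for every $a\in[0,1]$ and every format. Suppose that, under the orbit attack, $\max_n\zeta_{n,k}\le\omega_k^2$ for all large $k$, where $\omega_k>0$ is nonincreasing and $\omega_k=o(k^{-a/2})$. Then $D_K=O(K^{-a})$, and every honest worker satisfies*

$$\mathbb EW_{n,2K}\ge\frac{K}{32\,\lceil MK^{1+a/4}\omega_K\rceil}\qquad\text{for all large }K. \tag{14}$$

The honest workers may know the attack and choose the times, supports, and values of their uploads freely. The bound also holds for identical noiseless data and for any honest majority. For LAG-FRPG it is tight.

**Theorem 2.** *Consider LAG-FRPG with the threshold (4), and let $a\in[0,1]$.*

1. *If $B=0$, then $\mathbb EU_{n,K}=O(\ln^{3/2}K)$. This order is attained in the test family.*
2. *Under any attack with $D_k=O(k^{-a})$, we have $\mathbb EU_{n,K}=O(K^{1/2-a/4}\sqrt{\ln K})$.*
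3. *On every instance with $d\ge2$ and $B\ge1$, the orbit attack gives $D_k=O(k^{-a})$ and, for every honest $n$,*

$$\mathbb EU_{n,K}=\Theta\big(K^{1/2-a/4}\sqrt{\ln K}\big). \tag{15}$$

For $a=0$, (15) shows that [1, Corollary 1] is tight, including its logarithm. For $a=1$, the gap retains the attack-free order $1/K$, while the upload count rises from polylogarithmic to $K^{1/4}\sqrt{\ln K}$.

**Remark 1 (Cost of the attack).** For $a=0$, the attacker meets (8) by refreshing its state only when it is off by more than $1/\ln t_k$. By Lemma 4 and (24) below, this takes $O(\ln^2K)$ uploads. The attacker is then eventually the least active of the uploading workers.

**Remark 2 (Data poisoning).** Workers that follow the protocol on fabricated data satisfying Assumptions 1 and 2 create an attack-free run of a larger instance. By part 1, they force only $O(\ln^{3/2}K)$ uploads.

Neither retuning the threshold nor sparsifying the uploads avoids the attack.

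**Corollary 1 (Arbitrary thresholds).** *Let $\{\tau_k\}$ be positive and nonincreasing. Suppose that, for some $\Gamma$, LAG-FRPG with these thresholds has $D_k\le\Gamma/k$ for all $k$ on the whole test family with $N=1$ and $\sigma=0$. Then, on every instance with $d\ge2$ and $B\ge1$, one Byzantine worker forces $\mathbb EU_{n,K}=\Omega(\sqrt K)$ for every honest $n$.*

**Corollary 2 (Sparsification).** *Consider a contractive format, available to all workers, that transmits at most $\bar\gamma d$ coordinates per slot, where $\bar\gamma\le1/128$. If $B=0$, then $\zeta_{n,k}=O(k^{-3})$. If $B\ge1$, one Byzantine worker forces*

$$\limsup_{k\to\infty}k^2\max_n\zeta_{n,k}\ge(128M\bar\gamma)^{-2}. \tag{16}$$

The fraction $\bar\gamma$ is proportional to $\gamma$ for top rows and uniform masks, and for FRPG-CS when its random reserve is a fixed share of the mask. For small $\gamma$, the order $1/(\gamma k)^2$ in [1, Lemma 5] is thus attained on actual trajectories, but only under attack.

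Theorem 1 shows that saving uploads under attack requires giving up accurate tracking. The trigger (9) does so without losing the learning guarantee.

**Theorem 3.** *Use (9) with any thresholds $\tau_k\ge0$. Under any attack, $U_{n,K}\le1+\rho^{-1}\ln(K+2)$ on every sample path, and*

$$D_K\le\frac{8\mathcal V_0+4K\Xi}{(K+2)^2}+\frac{K^2+5K}{(K+2)^2}\,\frac{\lambda^2B^2}{\delta_0}+\frac{28N^2}{3\delta_0(K+2)^2}\sum_{k=1}^Kt_k\tau_k, \tag{17}$$

*where $\Xi:=19Q^2\lambda^2/\delta_0+\sum_{n=1}^N7\sigma_n^2/(6\delta_n)$.*

The floor $\lambda^2B^2/\delta_0$ equals that of [1]. With (4), the other terms have the same orders as in [1, Theorem 2]. The next theorem shows that the order $\ln K$ cannot be lowered.

**Theorem 4.** *Consider any randomized protocol in which each worker draws one sample per slot and communicates only with the server. Messages may have any size, the downlink is free, and silence is observable. Suppose $D_k\le\Gamma/k$ for all $k$ on the whole test family with $\sigma=1$. Let $H=\max\{2,\lceil512(N+2)^2\Gamma\rceil\}$. For every $K$, some member of the family has*

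$$\frac1N\sum_{n=1}^N\mathbb EU_{n,K}\ge\frac12\lfloor\log_HK\rfloor. \tag{18}$$

Theorem 4 uses accuracy in every slot, which both [1] and Theorem 3 provide. It does not apply to protocols that must be accurate only at one known horizon.

## V. Concluding Remarks

The upload bound of [1] cannot be improved for LAG-FRPG, since one Byzantine worker attains it on every instance with $d\ge2$. A change of trigger improves it to $O(\ln K)$, and no protocol with the same guarantee goes further.

Our results concern orders in $K$, and we report no experiments. Theorem 1 is specific to the recursions (2) and (3). The constant in (10) is conservative: with the experimental parameters of [1], the waiting time exceeds one slot only after about 24,000 slots. The best dependence of the upload count on $\varkappa$ remains open.

## Appendix A: Proof of Lemma 1

We drop the slot index and mark slot $k-1$ by a minus sign. Put $G_n=h_n+s_n-e_n=\nabla f_n(u_n)+\nabla_nP(w)$. Assumption 1 and the convexity of $P$ give, for every $y$,

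$$\Psi(w)-\Psi(y)\le\sum_n\Big[\langle G_n,w_n-y_n\rangle+\frac{L_n}2\|w_n-u_n\|^2-\frac{\delta_n}2\|y_n-u_n\|^2\Big].$$

Combine $y=u^*$ and $y=w^-$ with the weights $\beta$ and $1-\beta$. Write $\Phi=\Psi(w)-\Psi(u^*)$ and suppress $n$ inside the sums. Then

$$\Phi-(1-\beta)\Phi^-\le\sum_n\Big[\beta\langle G,v^--u^*\rangle-\frac{\beta\delta}2\|u^*-u\|^2+\langle G,w-u\rangle+\frac L2\|w-u\|^2\Big].$$

The point $v$ minimizes $\langle h+s,y\rangle+\frac\delta2\|y-u\|^2+\frac{\alpha\beta}2\|y-v^-\|^2$. Evaluate this quadratic at $u^*$ and apply Young's inequality to $\langle h+s,v^--v\rangle$. This gives

$$\langle h+s,v^--u^*\rangle-\frac\delta2\|u^*-u\|^2\le\frac{\alpha\beta}2\|u^*-v^-\|^2-\frac{\delta+\alpha\beta}2\|u^*-v\|^2-\frac\delta2\|v-u\|^2+\frac{\|h+s\|^2}{2\alpha\beta}.$$

Since $h=-\alpha(w-u)$ and $\alpha-L\ge\kappa t^2$, we also have

$$\begin{aligned}
\frac{\|h+s\|^2}{2\alpha}+\langle G,w-u\rangle+\frac L2\|w-u\|^2&=\frac{\|s\|^2}{2\alpha}-\langle e,w-u\rangle-\frac{\alpha-L}2\|w-u\|^2\\
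&\le\frac{\|s\|^2+2\|e\|^2}{2\kappa t^2}-\frac{\kappa t^2}4\|w-u\|^2.
\end{aligned}$$

Substitute both bounds and multiply by $t^2/4$. Inequality (11) follows from $(1-\beta)t^2\le(t-1)^2$, $\kappa_n\ge\delta_n/14$, and

$$\frac{\alpha_{n,k-1}-\alpha_{n,k}}2+\frac{\delta_n(t-1)}4=\frac{\delta_n(t-1)}4-\frac{\kappa_n(2t-1)}2=\varsigma_{n,k}.\qquad\blacksquare$$

## Appendix B: Proofs of Lemmas 2 and 3

We repeatedly use the following consequence of (2):

$$w_k-w_{k-1}=\beta_k(v_{k-1}-w_{k-1})+(w_k-u_k). \tag{19}$$

### A. Proof of Lemma 2

For $k\ge3$, we have $\varsigma_{n,k}\ge\delta_nt_k/140$. In (11), the inner product with $\Delta_{n,k}$ has mean zero. Young's inequality absorbs the inner product with $e_{n,k}-\Delta_{n,k}$ into the negative term. Thus

$$\mathbb E\mathcal V_k+\mathbb E\mathcal M_k\le\mathbb E\mathcal V_{k-1}+C(1+k\epsilon_k^2).$$

After summation, $\mathbb E\mathcal V_{K-1}$, $\mathbb E\mathcal V_K$, and $\mathbb E\mathcal M_K$ are at most $C(K+\sum_{k\le K}k\epsilon_k^2)$. Strong convexity gives $t_k^2(\|w_k-u^*\|^2+\|v_k-u^*\|^2)\le C\mathcal V_k$. Also $t_k^4\|w_k-u_k\|^2\le C\mathcal M_k$. Together with (19), these prove (12). $\blacksquare$

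### B. Proof of Lemma 3

Stationarity gives $\|\nabla f_n(u_n^*)\|\le Q\lambda$, so $\|h_{n,k}\|_{L^2}\le C(1+\|u_k-u^*\|_{L^2})$. Since $\|s_{0,k}\|\le Q\lambda$, induction shows that all iterates are square integrable and that $\mathbb E\mathcal V_2\le C$.

Lemma 2 with $\epsilon_k=2Q\lambda$ now bounds $w_k-u^*$, $v_k-u^*$, and hence $h_{n,k}$ in $L^2$. As $\nabla F$ is Lipschitz, $D_k=O(1)$. With $y_k:=v_k-w_k$, the recursions also give $\|w_k-u_k\|_{L^2}\le C/k^2$ and $\|y_k-y_{k-1}\|_{L^2}\le C/k$.

For $1\le m\le k$, summing (19) therefore yields

$$\Big\|w_{k+m}-w_k-\Big(\sum_{j=k+1}^{k+m}\beta_j\Big)y_k\Big\|_{L^2}\le\frac{Cm^2}{k^2},\qquad\sum_{j=k+1}^{k+m}\beta_j\ge\frac m{2k}.$$

If $D_k=O(k^{-a})$, then $\|w_{k+m}-w_k\|_{L^2}=O(k^{-a/2})$. The choice $m=\lceil k^{1-a/4}\rceil$ gives $\|y_k\|_{L^2}=O(k^{-a/4})$. The claim follows from (19) and the Lipschitz continuity of $\nabla p$. $\blacksquare$

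## Appendix C: Proof of Lemma 4

*Feasibility.* Differentiating (6) gives

$$t\psi'=\Big(\frac{\mathrm i}\eta-\frac a2\Big)\psi,\qquad t^2\psi''+t\psi'=\Big[\Big(\frac{\mathrm i}\eta-\frac a2\Big)^2+\frac{\mathrm ia}{4\eta}\Big]\psi.$$

Since $\eta\le1$, we get $|\psi'|\le2\bar r/t$ and $|\psi''|\le3\bar r/t^2$. By (7),

$$\begin{aligned}
|\phi_k-\phi_{k-1}|&=\Big|\frac k2(\psi_{k+1}-2\psi_k+\psi_{k-1})+\frac32(\psi_{k+1}-\psi_k)\Big|\le\frac{9\bar r}{2t_k},\\
|\phi_{k-1}-\psi_k|&=\frac k2|\psi_k-\psi_{k-1}|\le\bar r.
\end{aligned}$$

Moreover, $\delta_0+\alpha_{0,k}\beta_k=\delta_0+\delta_0t_k/7+3L_0/t_k\le17L_0t_k/21$. Hence $|b_k|\le5L_0\bar r=\lambda$.

For $a=0$, we have $\psi(t)=\bar r\varepsilon^2t^{\mathrm i/\varepsilon}$, whose $j$-th differences are $O(k^{-j})$. In $b_k$, the $j$-th differences ($j=1,2$) carry coefficients of size $O(k^j)$ with increments $O(k^{j-1})$. Thus $|b_k-b_{k-1}|=O(1/k)$.

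*Shifted recursion.* Subtract $V\psi_k$ from $u_{0,k}$ and $w_{0,k}$, subtract $V\phi_k$ from $v_{0,k}$, and mark the results by tildes. By (7),

$$\psi_k=(1-\beta_k)\psi_{k-1}+\beta_k\phi_{k-1},\qquad\phi_k=\phi_{k-1}-\frac{\delta_0(\phi_{k-1}-\psi_k)+b_k}{\delta_0+\alpha_{0,k}\beta_k}.$$

Hence the shifted iterates satisfy (2) with the same $h_{n,k}$ and with $s_{0,k}-Vb_k$ in place of $s_{0,k}$. Put $\tilde g_{n,k}=\lambda\nabla p(x_{n,k}-V\psi_k)$. The errors of the shifted run are

$$\begin{aligned}
\tilde e_{0,k}&=\nabla f_0(u_{0,k})-\nabla f_0(\tilde u_{0,k})+\sum_{n=1}^N(g_{n,k}-\tilde g_{n,k})+E_k+B_k-Vb_k,\\
\tilde e_{n,k}&=\Delta_{n,k}-(g_{n,k}-\tilde g_{n,k}),\qquad n\ge1.
\end{aligned}$$

By smoothness and the hypotheses, $\|\tilde e_{n,k}-\Delta_{n,k}\|_{L^2}$ is bounded for all $k$ and is at most $Cr_k$ for large $k$. The shifts are at most $2\bar r$, so Lemma 2 applies with a constant independent of $a$ and $\varepsilon$. Since $a\le1$, we have $\sum_{k\le K}kr_k^2\le Kt_Kr_K^2$. The finitely many initial terms contribute at most $K$ to the sum in (12) once $K$ is large. This proves (13). $\blacksquare$

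## Appendix D: Proof of Theorem 1

The Huber gradient can be insensitive to radial motion, and the projection (3) rescales untouched coordinates for free. We therefore examine three short windows a quarter of a revolution apart, and show that the motion cannot be radial in all three.

Fix an honest worker and drop its index. Let $K$ be large and $m=\lceil MK^{1+a/4}\omega_K\rceil$. For an integer $k\in[K,3K/2]$ and $l=0,1,2$, define

$$k_l=k+l\Big\lceil\frac\pi2t_k\eta_k\Big\rceil,\qquad k_l'=k_l+m,\qquad\vartheta=\frac m{t_k\eta_k}.$$

Since $\omega_K=o(K^{-a/2})$, we have $\vartheta\to0$ uniformly in $k$. Thus $k_2'-k\le4t_k\eta_k\le K/2$. Moreover,

$$\vartheta r_k=m\bar r\varepsilon t_k^{-1-a/4}\ge M\bar r\varepsilon\omega_K/3. \tag{20}$$

Let $T_k$ be the set of coordinates in which the worker uploads a nonzero value during at least one of the windows $(k_l,k_l']$. We will prove

$$\Pr(|T_k|>3d/8)\ge1/2. \tag{21}$$

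*Step 1: Error terms.* Put $\tilde x_j=x_j-V\psi_j$ and $R_j=\max\{\mu,\|x_j\|\}$, so that $g_j=\lambda x_j/R_j$. Define

$$\begin{aligned}
Z_l&=\Big|\frac{\psi_{k_l}}{\psi_k}-\mathrm i^l\Big|+\frac{2\|\tilde x_{k_l}-\tilde x_k\|}{r_k},\\
Z_l'&=\Big|\frac{\psi_{k_l'}-\psi_{k_l}}{\vartheta\psi_k}-\mathrm i^{l+1}\Big|+\frac{2\|\tilde x_{k_l'}-\tilde x_{k_l}\|}{\vartheta r_k}+\frac{2R_{k_l'}\big(\|\hat g_{k_l}-g_{k_l}\|+\|\hat g_{k_l'}-g_{k_l'}\|\big)}{\lambda\vartheta r_k},
\end{aligned}$$

and $Z=\sum_{l=0}^2(Z_l+Z_l')$. We bound the three kinds of terms.

For $t_k\le t\le t_k(1+4\eta_k)$, we have $t\eta(t)=t_k\eta_k(1+O(\varepsilon))$ with an absolute constant. Hence (6) gives

$$\frac{\psi(t)}{\psi_k}=e^{\mathrm i(t-t_k)/(t_k\eta_k)}+O(\varepsilon),\qquad\frac{t_k\eta_k\psi'(t)}{\psi_k}=\mathrm i\,e^{\mathrm i(t-t_k)/(t_k\eta_k)}+O(\varepsilon).$$

On $[t_{k_l},t_{k_l'}]$, the phase is within $3\vartheta$ of $l\pi/2$. The deterministic terms of $Z$ are therefore at most $C\varepsilon+o(1)$.

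By (13), each one-slot increment of $\tilde x$ on $[K,2K]$ has $L^2$ norm at most $C(K^{-1/2}+r_K)/K$. Each term involving $\tilde x$ thus has expectation at most

$$C\eta_K\Big(1+\frac{K^{-1/2}}{r_K}\Big)\le C\varepsilon+\frac{CK^{-1/2}}{\eta_K}=C\varepsilon+o(1).$$

Finally, $\|R_j\|_{L^2}\le C$ by (13). The Cauchy–Schwarz inequality and (20) bound the expectation of the last term of $Z_l'$ by $C/(M\varepsilon)$.

Choose $\varepsilon$ small and then $M$ large, both depending only on instance constants, so that $\mathbb EZ\le1/20$ for large $K$. Then $\Pr(Z\le1/10)\ge1/2$. To prove (21), it remains to show that $Z\le1/10$ and $|T_k|\le3d/8$ cannot both hold. Suppose they do.

*Step 2: Reduction to the plane.* Let $S$ be the diagonal projector that zeroes the coordinates in $T_k$. Each row of $V$ has squared norm $2/d$, so $V^\top SV\succeq I/4$. The matrix $A=(V^\top SV)^{-1}V^\top S$ satisfies

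$$AV=I,\qquad AS=A,\qquad\|A\|\le2,$$

where the last bound follows from $AA^\top=(V^\top SV)^{-1}$. Set $y_l=Ax_{k_l}/\psi_k\in\mathbb C$. Since $Ax_j=\psi_j+A\tilde x_j$,

$$|y_l-y_0-(\mathrm i^l-1)|\le Z_l\le\tfrac1{10}. \tag{22}$$

During a window, (3) only rescales the coordinates outside $T_k$, and it does so by a common factor. Hence $A\hat g_{k_l'}=\nu A\hat g_{k_l}$ for some $\nu\in(0,1]$. Using $g_j=\lambda x_j/R_j$, we obtain

$$\operatorname{dist}\big(A(x_{k_l'}-x_{k_l}),\,\mathbb RAx_{k_l}\big)\le\frac{2R_{k_l'}}\lambda\big(\|\hat g_{k_l}-g_{k_l}\|+\|\hat g_{k_l'}-g_{k_l'}\|\big).$$

Division by $\vartheta\psi_k$ gives

$$\operatorname{dist}(\mathrm i^{l+1},\mathbb Ry_l)\le Z_l'\le\tfrac1{10}. \tag{23}$$

*Step 3: Contradiction.* Let $Y=\max_l|y_l|$. By (23), each of $|\operatorname{Re}y_0|$, $|\operatorname{Im}y_1|$, and $|\operatorname{Re}y_2|$ is at most $Y/10$.

By (22) with $l=2$, we have $1.9\le|\operatorname{Re}(y_2-y_0)|\le Y/5$, so $Y\ge9.5$. By (22) with $l=1$, we have $|\operatorname{Im}y_0|\le Y/10+1.1$, so $|y_0|\le Y/5+1.1$. Then $Y\le|y_0|+2.1\le Y/5+3.2$, which gives $Y\le4$. This contradiction proves (21).

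*Step 4: Counting.* There are at least $K/2$ values of $k$, and each has $\mathbb E|T_k|\ge3d/16$. For each $l$, the map $k\mapsto k_l$ is strictly increasing, so a slot belongs to at most $3m$ windows. All windows end by slot $2K$. Therefore

$$3m\,d\,\mathbb EW_{n,2K}\ge\sum_k\mathbb E|T_k|\ge\frac{3Kd}{32},$$

which is (14). Finally, (13) gives $\|w_K-u^*\|_{L^2}=O(K^{-a/2})$, and the smoothness of $F$ gives $D_K=O(K^{-a})$. $\blacksquare$

## Appendix E: Proofs of Theorem 2 and Its Corollaries

### A. Proof of Theorem 2

We drop the worker index and recall the counting argument of [1, Appendix F]. Let $\omega_k=\sqrt{\tau_k}$, let $I_k$ indicate an upload, and put $\chi_k=\|\hat g_k-g_k\|/\omega_k\in[0,1]$. The trigger gives $I_1+\chi_1\le1$ and

$$I_k+\chi_k\le\frac{\|z_k\|}{\omega_k}\le\chi_{k-1}+\Big(\frac{\omega_{k-1}}{\omega_k}-1\Big)+\frac{\|g_k-g_{k-1}\|}{\omega_k}.$$

Summation yields

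$$U_K\le1+\sum_{k=2}^K\Big[\frac{\|g_k-g_{k-1}\|}{\omega_k}+\frac{\omega_{k-1}}{\omega_k}-1\Big]. \tag{24}$$

For (4), we have $\omega_k\asymp(k\ln k)^{-1/2}$ and $\omega_{k-1}/\omega_k-1=O(1/k)$. Part 2 now follows from Lemma 3. Part 3 follows from part 2 and Theorem 1, because $\zeta_{n,k}\le\omega_k^2=o(1/k)$.

If $B=0$, Lemma 2 applies with $\epsilon_k=N\omega_k$ and gives $\|g_k-g_{k-1}\|_{L^2}=O(k^{-3/2})$. Then (24) proves the upper bound in part 1.

For its tightness, take the test family with $N=1$, $\sigma=1$, and $\theta=0$. All vectors are multiples of $q$, and we treat them as scalars. Remainders below are measured in $L^2$. By Lemma 2, the iterates, $g_k$, and $\hat g_k$ are $O(k^{-1/2})$. For $Y_k:=(v_{0,k}-w_{0,k})-(v_{1,k}-w_{1,k})$, (2) and (12) give

$$Y_k-Y_{k-1}=\frac{\Delta_{1,k}}{1+\alpha_{1,k}\beta_k}+O(k^{-3/2}), \tag{25}$$

where the $\Delta_{1,k}$ are independent standard Gaussians.

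Sum (25) over the last $\lceil\iota k\rceil$ slots, where $0<\iota\le1/2$. Then $Y_k$ is an earlier value, plus an independent Gaussian with standard deviation $\Omega(\sqrt{\iota/k})$, plus a remainder $O(\iota/\sqrt k)$. The constants do not depend on $\iota$. The bound on the Gaussian density and Markov's inequality give $\Pr(|Y_k|<\iota^{3/4}/\sqrt k)=O(\iota^{1/4})$. Fix $\iota$ so that this probability is at most $1/4$ for large $k$.

Let $m=\lceil M'k/\sqrt{\ln k}\rceil$. By (25), $Y_j-Y_k=O(\sqrt m/k)$ for $k\le j\le k+m$. Since $w_j-u_j=O(j^{-2})$, (19) gives

$$x_{k+m}-x_k=\Big(\sum_{j=k+1}^{k+m}\beta_j\Big)Y_k+o(mk^{-3/2}).$$

Also $g_j=x_j$ with probability tending to one. For a large constant $M'$ and all large $k$, it follows that $|g_{k+m}-g_k|>2\omega_k$ with probability at least $1/2$. This event requires an upload in $(k,k+m]$. The block $[2^j,2^{j+1}]$ contains $\Omega(\sqrt j)$ disjoint windows of this form. Summing over $j$ gives $\Omega(\ln^{3/2}K)$. $\blacksquare$

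### B. Proof of Corollary 1

Take $N=1$, $\sigma=0$, and $\theta\in(0,1]$, and first mute the worker. The server stays at zero. The run satisfies Lemma 1 with $P(w)=p(-w_1)$, zero errors, $s_{n,k}=0$, and the minimizer $(0,\theta q/2)$. Only $\varsigma_{1,1}=-1/28$ is negative, so $\mathcal V_k\le2\mathcal V_0=O(\theta^2)$. Consequently $\|g_{1,k}\|\le\|w_{1,k}\|\le C_1\theta$ for all $k$, with an absolute constant $C_1$.

For $\theta=\min\{1,\sqrt{\tau_K}/C_1\}$, the trigger never fires up to slot $K$, so the actual run coincides with the muted run. By (5),

$$\Gamma/K\ge D_K\ge\|u_0^*\|^2/2=\theta^2/18.$$

Thus $\tau_K=O(1/K)$. Theorem 1 with $a=0$ and $\omega_k=\sqrt{\tau_k}$ completes the proof. $\blacksquare$

### C. Proof of Corollary 2

For any signal $g_k$ in the ball of radius $\lambda$, contraction and the nonexpansiveness of $\Pi_\lambda$ give

$$\sqrt{\zeta_k}\le\sqrt{1-\gamma}\,\big(\sqrt{\zeta_{k-1}}+\|g_k-g_{k-1}\|_{L^2}\big).$$

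Hence a drift $O(k^{-b})$ gives $\sqrt{\zeta_k}=O(k^{-b})$. If $B=0$, Lemma 3 therefore gives $\|E_k\|_{L^2}=O(1/k)$. Lemma 2 then improves the drift to $O(k^{-3/2})$, and so $\zeta_{n,k}=O(k^{-3})$.

If $B\ge1$, the attacker tracks $Vb_k$, with $a=0$, through the same format. By Lemma 4, its error is $O(1/k)$, so (8) holds. If (16) failed, Theorem 1 would apply with $\omega_k=c/k$ for some $c<1/(128M\bar\gamma)$. Then $\lceil Mc\rceil<1/(128\bar\gamma)+1\le1/(64\bar\gamma)$. Now (14) gives $\mathbb EW_{n,2K}>2\bar\gamma K$, which the format does not allow. $\blacksquare$

## Appendix F: Proof of Theorem 3

Consecutive uploads at $\ell<k$ satisfy $t_\ell\le(1-\rho)t_k$, which proves the count. For (17), we charge the error caused by waiting to the term $\mathcal M_k$ in (11).

*Potential bound.* Young's inequality and $t^2/(5t-6)\le(t+2)/5$, valid for $t\ge3$, give

$$\frac{t_k}2\langle e_{0,k},u_0^*-v_{0,k-1}\rangle-\varsigma_{0,k}\|u_0^*-v_{0,k-1}\|^2\le\frac{7(t_k+2)}{20\delta_0}\|e_{0,k}\|^2.$$

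We have $\|s_{0,k}\|\le Q\lambda$, $\|e_{0,k}\|\le2Q\lambda$, and $\|e_{0,k}\|^2\le\frac{10}7B^2\lambda^2+\frac{10}3\|E_k\|^2$. The summand $n=0$ in (11) is thus at most

$$\frac{19Q^2\lambda^2}{\delta_0}+\frac{t_kB^2\lambda^2}{2\delta_0}+\frac{7t_k}{6\delta_0}\|E_k\|^2.$$

For $n\ge1$, the inner products have mean zero. The coefficients $\varsigma_{n,k}$ are negative only for $k=1$, where they contribute at most $\mathcal V_0$. Summation gives

$$\frac{t_K^2}4D_K+\sum_{k=1}^K\mathbb E\mathcal M_k\le2\mathcal V_0+K\Xi+\frac{(K^2+5K)B^2\lambda^2}{4\delta_0}+\frac7{6\delta_0}\sum_{k=1}^Kt_k\mathbb E\|E_k\|^2. \tag{26}$$

*Tracking error.* Let $X_j=\sum_{n=1}^N\|g_{n,j}-g_{n,j-1}\|$ and $J_k=\{j:2\le j\le k,\ k-j+1\le\rho t_k\}$. After slot $k$, an honest worker either has an error of at most $\sqrt{\tau_k}$, or holds the state $g_{n,\ell}$ with $k-\ell<\rho t_k$. Hence

$$\|E_k\|\le N\sqrt{\tau_k}+\sum_{j\in J_k}X_j.$$

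We have $|J_k|\le\rho t_k$. If $j\in J_k$, then $t_k\le t_j/(1-\rho)$, so each $j$ belongs to at most $\rho t_j/(1-\rho)$ of the sets. The Cauchy–Schwarz inequality yields

$$\sum_{k=1}^Kt_k\|E_k\|^2\le2N^2\sum_{k=1}^Kt_k\tau_k+\frac{2\rho^2}{(1-\rho)^3}\sum_{j=2}^Kt_j^3X_j^2. \tag{27}$$

*Movement.* Since $\nabla p$ is $1/\mu$-Lipschitz, the Cauchy–Schwarz inequality gives $X_j^2\le\delta_0\varkappa^2\sum_{n=0}^N\delta_n\|w_{n,j}-w_{n,j-1}\|^2$. For $j\ge2$, we have $4\le t_j\le4t_{j-1}/3$, so (19) gives in each block

$$t_j^3\|w_j-w_{j-1}\|^2\le16t_{j-1}\|v_{j-1}-u_{j-1}\|^2+\frac{16}{27}t_{j-1}^4\|w_{j-1}-u_{j-1}\|^2+\frac34t_j^4\|w_j-u_j\|^2.$$

As $64<224(16/27+3/4)<301$, we obtain

$$\sum_{j=2}^Kt_j^3X_j^2\le301\,\delta_0\varkappa^2\sum_{k=1}^K\mathcal M_k.$$

Insert this and (27) into (26). By (10), the coefficient of $\sum_k\mathbb E\mathcal M_k$ on the right is at most $\frac73\cdot\frac{301}{900}\big(\frac{30}{29}\big)^3<1$. We cancel it against the left side and multiply by $4/t_K^2$, which gives (17). $\blacksquare$

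## Appendix G: Proof of Theorem 4

Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[-1,1]$. Fix $n$ and $k\ge1$, and put $b=1/(8\sqrt k)$ and

$$\hat\theta=(N+2)\langle q,w_{0,Hk}\rangle-\sum_{n'\ne n}\theta_{n'}.$$

By (5) and strong convexity, $\mathbb E(\hat\theta-\theta_n)^2\le2(N+2)^2\Gamma/(Hk)$. Markov's inequality gives $\Pr(|\hat\theta-\theta_n|>b)\le1/4$.

Let $\hat\theta'$ be the same quantity in the execution with the same randomness in which worker $n$ is muted after slot $k$. It depends on the data of that worker only through its first $k$ samples. Given $\theta_n$, their mean $\bar\xi$ is $\mathcal N(\theta_n,1/k)$. Their deviations from the mean, the other workers' data and parameters, and the protocol's randomness are independent of $(\theta_n,\bar\xi)$.

Condition on these independent variables, so that $\hat\theta'$ is a function of $\bar\xi$. With $\varphi$ denoting the $\mathcal N(0,1/k)$ density,

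$$\Pr(|\hat\theta'-\theta_n|\le b)\le b\int_{\mathbb R}\sup_{|\theta|\le1}\varphi(y-\theta)\,dy=b\Big(1+\sqrt{\frac{2k}\pi}\Big)\le\frac14.$$

If worker $n$ is silent throughout $(k,Hk]$, then $\hat\theta=\hat\theta'$. This event therefore has probability at most $1/4+1/4$, and the worker uploads in $(k,Hk]$ with probability at least $1/2$.

Sum over the disjoint blocks $(H^j,H^{j+1}]$ with $H^{j+1}\le K$, and average over $n$. This proves (18) on average over $\theta$, and hence for some $\theta$. $\blacksquare$
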